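# Limits of Variational Gaussian Processes via Orthogonal Kernel Decomposition: Matérn Regression on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by replacing the harmonic kernel decomposition (HKD) of Sun et al. (2021) with another orthogonal decomposition of the kernel. Our criterion is the smallest KL divergence to the exact posterior among approximations with independent components, with no limit on inducing points. We study regression with Gaussian noise, a Matérn-$\nu$ kernel, and $N$ independent uniform inputs on the torus of dimension $d\ge2$. We allow every decomposition that is chosen before seeing the data and gives no component more than two thirds of the effective dimension. The best expected divergence has order $N^{(d-2\nu)/(d+2\nu)}$ for $\nu\ge1$ and $N^{(d-1-\nu)/(d+2\nu)}$ for $\nu<1$. For $\nu>1$, the HKD is optimal, including the leading constant, among decompositions whose components have the same effective dimensions. For $\nu<1$ it loses a power of $N$, and we construct a decomposition that attains the optimal order.

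## 1 Introduction

Sparse variational Gaussian processes (Titsias, 2009) summarize a posterior by inducing variables, at a cost that is cubic in their number. One way to afford more of them is to write the prior as a sum of independent processes, and to keep these processes independent in the approximate posterior. Shi et al. (2020) do this with two processes obtained from a Nyström projection. Sun et al. (2021) obtain many processes from the symmetries of the kernel. They call the splitting the harmonic kernel decomposition (HKD) and the resulting model the harmonic variational Gaussian process (HVGP).

The observations couple the processes, so independence has a price. Sun et al. (2021, Theorem 4.2) argue that the price is small for symmetric input distributions, because the optimal covariance of a fixed set of inducing variables becomes block diagonal as $N\to\infty$. However, the number of directions that the data inform grows with $N$, and small correlations among many directions add up. Moreover, symmetries give very few of the orthogonal decompositions of a kernel, since every closed subspace of its reproducing kernel Hilbert space (RKHS) gives one. It is therefore natural to ask whether another decomposition would do better.

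In this paper, we answer this question for Matérn regression with Gaussian noise and uniform random inputs on the torus of dimension $d\ge2$. We prove a lower bound for all orthogonal decompositions fixed before the data, with any number of components and any trained inducing points. It rests on an uncertainty principle. To be independent under the average design, the components should be separated in frequency. To be insensitive to where the inputs happen to fall, they should be separated in space. We quantify how well these two demands can be met together.

The answer changes at smoothness $\nu=1$. Let $D$ be the effective dimension of the problem. For $\nu>1$, a decomposition whose components each have effective dimension at most $D/T$ must pay $(1-1/T-o(1))D^2/(4N)$ in KL divergence. An HKD with $T$ equal components pays exactly this amount. For $\nu<1$, we construct a balanced *folded decomposition* that improves on every balanced HKD by a factor of order $N^{(1-\nu)/(d+2\nu)}$. Our lower bound shows that no larger improvement is possible.

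## 2 Background

### 2.1 Matérn Regression on the Torus

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $e_j(x)=e^{2\pi i j\cdot x}$ for $j\in\mathbb Z^d$. The Matérn kernel with smoothness $\nu>0$ is
$$k(x,x')=\sum_j\lambda_je_j(x-x'),\qquad \lambda_j=\rho\langle j\rangle^{-\alpha},$$
where $\alpha=2\nu+d$, $\langle j\rangle=(\kappa^2+|j|^2)^{1/2}$ and $\rho,\kappa>0$. The prior is $f\sim\mathcal{GP}(0,k)$ and the likelihood is $y_i\sim\mathcal N(f(x_i),\sigma^2)$. The inputs $x_1,\dots,x_N$ are independent and uniform on $\mathbb T^d$. **All results concern this model, with hyperparameters fixed as $N$ grows.**

The data resolve frequencies up to $R=(N\rho/\sigma^2)^{1/\alpha}$. We set
$$a_j=1+\Big(\frac R{\langle j\rangle}\Big)^{\alpha},\qquad b_j=1-\frac1{a_j}=\frac{N\lambda_j}{\sigma^2+N\lambda_j},\qquad D=\sum_jb_j\asymp R^d .$$
The number $D$ is the effective dimension. Our bounds also involve
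$$\omega=\min\Big\{1,\frac{\sqrt{N/D}}{R}\Big\}\asymp\min\Big\{1,\frac{\sigma}{\sqrt\rho}R^{\nu-1}\Big\}.$$

The constants $c,C>0$ depend only on $d$ and $\nu$. Asymptotic statements hold for $N$ above a threshold, which may depend on the hyperparameters and on any fixed tolerance. Neither the threshold nor the $o(1)$ terms depend on the decomposition. An event holds *with overwhelming probability* if it fails with probability at most $\exp(-N^{c_0})$, for a fixed $c_0=c_0(d,\nu)>0$.

### 2.2 Orthogonal Kernel Decompositions

Let $\mathcal H$ be the RKHS of $k$, and write $k_x=k(\cdot,x)$. An *orthogonal decomposition* is a finite orthogonal sum of closed subspaces, $\mathcal H=\bigoplus_{t=1}^T\mathcal H_t$, with projections $P_t$. It gives kernels $k_t(x,x')=\langle P_tk_x,P_tk_{x'}\rangle$ and a representation $f=\sum_tf_t$ with independent $f_t\sim\mathcal{GP}(0,k_t)$. Unless stated otherwise, a decomposition may depend on $N$ and on the model, but not on the data.

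The HKD starts from commuting transformations of finite order that leave $k$ invariant. Its projections are discrete Fourier averages of the induced unitary operators on $\mathcal H$, with conjugate frequencies paired to give real kernels (Sun et al., 2021, Section 3). As in their Theorem 4.2, we take the transformations to preserve the input distribution. Examples are reflections, coordinate permutations and rational translations.

## 3 Lower Bounds for Orthogonal Decompositions

In this section, we define the price of independence and bound it from below. The proofs are in Appendix A.2.

### 3.1 The Independence Gap

**Definition 3.1 (Independence Gap).** The gap of a decomposition is
$$\mathcal G=\inf_{q_1,\dots,q_T}\mathrm{KL}\big(q_1\otimes\dots\otimes q_T\,\big\|\,p(f_1,\dots,f_T\mid y)\big),$$
where $q_t$ ranges over all distributions of $f_t$.

An HVGP is such a product. Its evidence lower bound therefore falls short of $\log p(y)$ by at least $\mathcal G$, whatever the number and the locations of its inducing points.

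Define the posterior precision and the block diagonal part of an operator by
$$A=I+\sigma^{-2}\sum_{i=1}^Nk_{x_i}k_{x_i}^*,\qquad \mathcal E(X)=\sum_tP_tXP_t .$$
The standard mean-field formula for a Gaussian target (see, e.g., Margossian & Saul, 2023) takes the following form.

**Proposition 3.2 (Gap Formula).** For all inputs and responses,
$$2\mathcal G=\log\det\mathcal E(A)-\log\det A.$$
The infimum is attained by using the training inputs as inducing points in every component.

In particular, $\mathcal G$ does not depend on $y$, and all probabilities below refer to the inputs. The trivial decomposition has no gap, but it also saves no computation. We measure how far a decomposition divides the problem as follows.

**Definition 3.3 (Shares).** Let $\lambda_{t,1},\lambda_{t,2},\dots$ be the eigenvalues of the integral operator of $k_t$ on $L^2(\mathbb T^d)$. The share of component $t$ is
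$$\pi_t=\frac1D\sum_r\frac{N\lambda_{t,r}}{\sigma^2+N\lambda_{t,r}} .$$
We write $\pi_{\max}=\max_t\pi_t$, and call the decomposition *balanced* if $\pi_{\max}\le2/3$.

Thus $\pi_tD$ is the effective dimension of $k_t$. Shares lie in $[0,1]$ and sum to at least one (Lemma A.1).

### 3.2 A Bound for Every Decomposition

**Theorem 3.4 (Lower Bound).** Every orthogonal decomposition fixed before the data satisfies
$$\mathbb E\,\mathcal G\ \ge\ c\,(1-\pi_{\max})\,\omega\,\frac{D^2}N .$$
Moreover, for fixed $\beta>0$, if $\pi_{\max}\le1-\beta$ then $\mathcal G\ge c\beta\omega D^2/N$ with overwhelming probability.

The proof separates two costs. The first is the correlation between components under the averaged precision $\mathbb EA$. The second arises because a single observation informs several components. If the second cost is small, the components nearly partition the torus. By isoperimetry, this partition has a substantial boundary, and we show that the boundary forces a large first cost.

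### 3.3 Consequences

**Groups of inducing variables.** Theorem 3.4 gives a bound in terms of the size of the covariance blocks that a method must factorize.

**Corollary 3.5 (Block Size).** Consider a sparse variational GP whose linear inducing variables are fixed before the data. Suppose that they form groups of at most $m$ variables, and that the groups are independent under both the prior and the variational distribution. For any number of groups, its expected KL divergence to the posterior is at least
$$c\,\omega\,\frac{D^2}N\,\min\big\{1,(D/m)^{2\nu/d}\big\}.$$

This covers orthogonal features with a diagonal covariance (Burt et al., 2020b) and the model of Shi et al. (2020), when their inducing variables are fixed.

**Decompositions selected from the data.** By a union bound, the second part of Theorem 3.4 holds simultaneously over any fixed list of $\exp(N^{c_0}/2)$ decompositions, with probability at least $1-\exp(-N^{c_0}/2)$. The same applies to Theorem 4.1 below. These bounds therefore survive any learned choice that can be described by $N^{c_0}/2$ bits. Some restriction is necessary, since a decomposition into invariant subspaces of $A$ has no gap.

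## 4 Optimal Decompositions

In this section, we identify decompositions that attain the lower bound. The proofs are in Appendix A.3.

### 4.1 Smooth Kernels

For $\nu>1$ we obtain the leading constant.

**Theorem 4.1 (Sharp Lower Bound).** Let $\nu>1$ and fix $\varepsilon>0$. Every orthogonal decomposition fixed before the data satisfies, with overwhelming probability,
$$\mathcal G\ \ge\ \Big(1-\min\Big\{\pi_{\max},\sum_t\pi_t^2\Big\}-\varepsilon\Big)\frac{D^2}{4N}.$$

The main step shows that a decomposition with gap $O(D^2/N)$ cannot be localized in space at all. Each component receives nearly the same fraction of an observation, at most locations where the observation can fall.

We call a decomposition *spectral* if every $P_t$ commutes with $\mathbb EA$.

**Proposition 4.2 (Attainment).** Every HKD as in Section 2.2 is spectral. For every $\nu>0$, a spectral decomposition has $\sum_t\pi_t=1$ and satisfies
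$$\mathcal G=\Big(1-\sum_t\pi_t^2+o(1)\Big)\frac{D^2}{4N},$$
both with overwhelming probability and in expectation.

Hence, for $\nu>1$, no decomposition improves by more than $o(D^2/N)$ on an HKD with the same shares.

For example, translate each of $r\le d$ coordinates by $1/2$. The resulting HKD sorts frequencies by the parities of these coordinates, and has $T=2^r$ components of share $1/T+o(1)$. Its gap is $(1-1/T+o(1))D^2/(4N)$. By Theorem 4.1, this is asymptotically minimal among all decompositions with $\pi_{\max}\le1/T+o(1)$, with any number of components.

### 4.2 Rough Kernels

The HKD for a reflection splits a function into its even and odd parts, and a typical observation informs both. We modify the reflection so that it acts only near the mirrors. Away from them, the two components occupy opposite halves of the torus. This is the folding operation of Coifman & Meyer (1991). We apply it to the white noise underlying the prior, with a width that depends on the frequency along the mirrors.

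Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ that equals $1$ on $[1,\infty)$. For $n\ge0$, define an operator on $L^2(\mathbb T)$ by
$$(J_nw)(z)=\sin\gamma_n(z)\,w(z)+\cos\gamma_n(z)\,w(-z),\qquad \gamma_n(z)=\tfrac\pi2\chi(n\sin2\pi z).$$
Since $\gamma_n$ is odd, $J_n$ is self-adjoint and $J_n^2=I$. The operator $J_0$ is the reflection.

The functions $\psi_j=\sqrt{\lambda_j}\,e_j$ form an orthonormal basis of the complexification of $\mathcal H$. Write $j=(j_1,j')$ with $j'\in\mathbb Z^{d-1}$. For each $j'$, we identify the *slice* spanned by $\{\psi_{(j_1,j')}\}_{j_1\in\mathbb Z}$ with $L^2(\mathbb T)$ through $\psi_j\mapsto e^{2\pi ij_1z}$.

**Definition 4.3 (Folded Decomposition).** Let $J$ act on slice $j'$ as $J_{n(j')}$, where
$$n(j')=\min\big\{|j'|,\ \omega^{-1}(|j'|/R)^{1/2}\big\}.$$
The folded decomposition has the two projections $P_\pm=(I\pm J)/2$.

Because $n(-j')=n(j')$ and $\gamma_n$ is real, $J$ preserves real functions. Both component kernels are therefore real.

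**Theorem 4.4 (Folding).** If $\omega<1$, the folded decomposition satisfies
$$\pi_{\max}\le\tfrac12+C\omega,\qquad \mathbb E\,\mathcal G\le C\,\omega\,\frac{D^2}N .$$

For $\nu<1$ we have $\omega\to0$, so the shares tend to $1/2$ and the gap is of smaller order than that of any balanced HKD. For $\nu=1$, we can make $\omega$ an arbitrarily small constant by taking $\rho/\sigma^2$ large. Thus Theorem 4.1 does not extend to $\nu=1$.

### 4.3 The Optimal Rate

**Corollary 4.5 (Optimal Rate).** Over all balanced orthogonal decompositions fixed before the data,
$$\inf\mathbb E\,\mathcal G\ \asymp\ \begin{cases}N^{(d-2\nu)/(d+2\nu)},&\nu\ge1,\\[2pt] N^{(d-1-\nu)/(d+2\nu)},&0<\nu<1,\end{cases}$$
where the implied constants may depend on the hyperparameters.

For the Matérn-$1/2$ kernel in two dimensions, every balanced HKD has gap of order $N^{1/3}$, whereas the optimum is of order $N^{1/6}$. For the Matérn-$3/2$ kernel in dimension $d\ge3$, no balanced decomposition fixed before the data has a vanishing expected gap.

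## 5 Related Works

The closest results are Theorem 4.2 of Sun et al. (2021) and Proposition 3 of Burt et al. (2020b). They concern the asymptotic block diagonal or diagonal form of the optimal covariance, for harmonic and eigenfunction features respectively. Both keep the inducing variables fixed as $N$ grows, and neither gives a lower bound over decompositions.

Lower bounds for sparse variational GPs were developed by Burt et al. (2020a). Xun (2026) characterizes the error of an arbitrary inducing subspace within a factor of two. These works quantify the loss from having too few inducing variables. The gap studied here remains when that loss is zero.

For a given choice of coordinates, the Frobenius norm of the off-diagonal interactions is a familiar measure of mean-field error (Basak & Mukherjee, 2017; Mukherjee & Sen, 2022). Chen & Liu (2025) and Sheng et al. (2025) improve mean-field inference by rotating the coordinates to suit the target. We instead optimize over all rotations and blocks chosen before a random target is revealed. We are not aware of an earlier lower bound for this problem in GP regression.

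Several of our tools come from elsewhere. The functions $p_t$ in the appendix are normalized ridge leverage scores (Alaoui & Mahoney, 2015). Folding underlies local cosine bases (Coifman & Meyer, 1991; Auscher et al., 1992). The resonant and nonresonant splitting in Lemma A.5 follows the idea of velocity averaging (Golse et al., 1988), and its conclusion resembles the spatial equidistribution of eigenfunctions (Marklof & Rudnick, 2012).

## 6 Conclusion

For Matérn regression with uniform inputs on the torus of dimension $d\ge2$, we found the optimal order of the independence gap among balanced orthogonal decompositions fixed before the data. The HKD has the optimal constant for its shares when $\nu>1$, and the optimal order when $\nu=1$. When $\nu<1$, folding improves on it by a power of $N$ and has the optimal order.

These results concern independence alone. A finite inducing budget causes further error, which may dominate, and a large KL divergence need not imply poor pointwise inference (Travis & Ray, 2023). The folded kernels are specified in the Fourier basis, and we do not claim that they are as cheap to evaluate as harmonic ones. Other domains, nonuniform inputs, and the optimal constant for $\nu\le1$ remain open.

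## A Proofs

We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathrm{off}(X)=X-\mathcal E(X)$. Matrix entries refer to the basis $(\psi_j)$, and determinants are Fredholm determinants. We abbreviate $h=D^2/N$.

We use three elementary facts. First, $b_j\le\min\{1,(R/|j|)^\alpha\}$. Second, $\sum_{|j|>rR}b_j\le Cr^{-2\nu}D$ for $r\ge1$. Third, both $N/D$ and $\omega R$ grow as positive powers of $N$.

### A.1 Lemmas

The operators $\bar A=\mathbb EA$ and $B=I-\bar A^{-1}$ are diagonal, with entries $a_j$ and $b_j$. Normalizing $\bar A^{-1/2}k_x$ gives the unit vector
$$u_x=\sum_j\sqrt{b_j/D}\;e_j(-x)\,\psi_j,\qquad\text{for which}\qquad D\int u_xu_x^*\,dx=B .$$
In this notation,
$$\bar A^{-1/2}A\bar A^{-1/2}=I+\Delta,\qquad \Delta=\frac DN\sum_iu_{x_i}u_{x_i}^*-B .$$

Let $\Pi_t$ be the orthogonal projection onto $\bar A^{1/2}\mathcal H_t$. These subspaces need not be mutually orthogonal. Define
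$$\Xi=\sum_t\Pi_t-I,\qquad \eta=\|\Xi\|_2^2,\qquad p_t(x)=\|\Pi_tu_x\|^2,\qquad V=\bar A^{1/2}\mathcal E(\bar A)^{-1/2}.$$

**Lemma A.1 (Geometry).**

1. $V$ is isometric on each $\mathcal H_t$, $\Pi_t=VP_tV^*$, and $\|V\|^2\le T$.
2. $V^*V-I=\mathrm{off}(V^*BV)$, and this operator has squared Hilbert–Schmidt norm $\eta<\infty$.
3. $\|[B,\Pi_t]\|_2^2\le2\eta$.
4. $\pi_t=\mathrm{tr}(\Pi_tB)/D=\int p_t$. Shares are monotone and subadditive under merging of components, and $1\le\sum_t\pi_t\le1+\sqrt{\eta/D}$.

*Proof.* We have $\mathcal E(V^*V)=I$ and $V\mathcal H_t=\bar A^{1/2}\mathcal H_t$. Hence $\Pi_t=VP_tV^*$ and $VV^*=\sum_t\Pi_t$, which gives (1).

The operator $V^*\bar A^{-1}V=\mathcal E(\bar A)^{-1}$ is block diagonal, which gives the identity in (2). Since $V$ is invertible, $V^*V-I$ is unitarily equivalent to $VV^*-I=\Xi$. This proves (2).

The same block diagonality gives $\Pi_t\bar A^{-1}\Pi_s=0$ for $s\ne t$. Therefore
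$$\|[B,\Pi_t]\|_2^2=2\|\Pi_t\bar A^{-1}(I-\Pi_t)\|_2^2=2\|\Pi_t\bar A^{-1}\Xi\|_2^2\le2\eta .$$

The nonzero eigenvalues of $P_t(\bar A-I)P_t$ are $N\lambda_{t,r}/\sigma^2$. Thus
$$\pi_tD=\mathrm{tr}\big(P_t(I-\mathcal E(\bar A)^{-1})\big)=\mathrm{tr}(\Pi_tB)=D\int p_t,$$
which also shows monotonicity. Integral operators add when components are merged, and positive trace class operators satisfy
$$\mathrm{tr}\big((X+Y)(I+X+Y)^{-1}\big)\le\mathrm{tr}\big(X(I+X)^{-1}\big)+\mathrm{tr}\big(Y(I+Y)^{-1}\big).$$
This gives subadditivity, and hence $\sum_t\pi_t\ge1$. Finally, $\sum_t\pi_t-1=\mathrm{tr}(\Xi B)/D$ and $\|B\|_2^2\le D$. ∎

We next express the gap through the off-diagonal part of the precision. Set
$$Q=\mathcal E\big(V^*(I+\Delta)V\big),\qquad O=\mathrm{off}\big(V^*(I+\Delta)V\big),\qquad F=\|O\|_2 .$$
Let $\Gamma=Q^{-1/2}OQ^{-1/2}$ and $g(x)=x-\log(1+x)$.

**Lemma A.2 (Two Costs).** We have $\|Q-I\|\le\|\Delta\|$ and $2\mathcal G=\mathrm{tr}\,g(\Gamma)$. If $\|\Delta\|\le1$, then $\mathcal G\ge F^2/(16T)$. Moreover,
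$$\mathbb EF^2=h\sum_{s\ne t}\int p_sp_t+\Big(1-\frac1N\Big)\eta. \tag{1}$$

*Proof.* The first claim follows from Lemma A.1(1). Since $Q+O=\mathcal E(\bar A)^{-1/2}A\,\mathcal E(\bar A)^{-1/2}$, we have $\det(I+\Gamma)=\det A/\det\mathcal E(A)$. The diagonal blocks of $\Gamma$ vanish, so $\mathrm{tr}\,\Gamma=0$. Proposition 3.2, whose proof uses none of these lemmas, now gives $2\mathcal G=\mathrm{tr}\,g(\Gamma)$.

Every $X\succeq0$ satisfies $X\preceq T\mathcal E(X)$ by Cauchy–Schwarz. So the spectrum of $\Gamma$ lies in $(-1,T-1]$, where $g(x)\ge x^2/(2T)$. Also $\|\Gamma\|_2\ge F/\|Q\|\ge F/2$ when $\|\Delta\|\le1$. This proves the lower bound.

Finally, $O=\sum_iY_i$ with the independent, identically distributed terms $Y_i=\frac DN\mathrm{off}(V^*u_{x_i}u_{x_i}^*V)$. They satisfy
$$N\,\mathbb E\|Y_1\|_2^2=h\sum_{s\ne t}\int p_sp_t,\qquad N\,\mathbb EY_1=V^*V-I.$$
Expanding the square gives (1). ∎

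**Lemma A.3 (Concentration).** With overwhelming probability,
$$\|\Delta\|\le(D/N)^{1/4}\qquad\text{and}\qquad \big|F-\sqrt{\mathbb EF^2}\big|\le3\|V\|^2\sqrt{\omega h/R}. \tag{2}$$
In addition, $\mathbb E[F^2\mathbf 1\{\|\Delta\|\le1\}]\ge\frac12\mathbb EF^2$.

*Proof.* We use two published inequalities.

* (Tropp, 2015, Theorem 7.7.1.) Let $Z_i$ be independent centered Hermitian matrices with $\|Z_i\|\le U$ and $\sum_i\mathbb EZ_i^2\preceq\Sigma$, and put $v=\|\Sigma\|$. For $t\ge\sqrt v+U/3$,
$$\mathbb P\Big(\big\|\sum_iZ_i\big\|\ge t\Big)\le\frac{8\,\mathrm{tr}\,\Sigma}{v}\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$
* (Talagrand, 1996, Theorem 1.4.) Let $Z=\sup_\varphi\sum_i\varphi(x_i)$, over a countable class with $|\varphi|\le U$ and $\mathbb E\sup_\varphi\sum_i\varphi(x_i)^2\le v$. For a universal constant $C_0$ and all $t>0$,
$$\mathbb P(|Z-\mathbb EZ|\ge t)\le C_0\exp\Big(-\frac t{C_0U}\log\Big(1+\frac{tU}v\Big)\Big).$$

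Apply the first inequality to finite Fourier compressions of $\Delta$, with $U=D/N$ and $\Sigma$ the compression of $(D/N)B$, and pass to the limit. The first bound in (2) fails with probability at most $CD\exp(-c\sqrt{N/D})$. Since $\|B+\Delta\|\le D$ always, we also get $\mathbb E\|B+\Delta\|\le3$.

For the second bound, put $\mu=\|V\|^2$ and $\tau=\sqrt{\omega h/R}$. The variable $F$ is the supremum of $\sum_i\varphi_W(x_i)$ over a countable dense set of real operators with $\|W\|_2\le1$, where
$$\varphi_W(x)=\frac DN\,u_x^*W'u_x,\qquad W'=V\,\mathrm{off}(W)V^*,\qquad\|W'\|_2\le\mu .$$
We have $|\varphi_W|\le\mu D/N$, and
$$\sum_i\varphi_W(x_i)^2\le\frac{D^2}{N^2}\sum_i\|W'u_{x_i}\|^2\le\frac DN\,\mu^2\,\|B+\Delta\| .$$
Talagrand's inequality gives
$$\mathbb P(|F-\mathbb EF|\ge\mu\tau)\le C_0\exp\big(-c\min\{\tau,\tau^2\}N/D\big).$$
Here $\tau^2N/D=\omega D/R$ and $\tau N/D=\sqrt{\omega N/R}$. Both grow as positive powers of $N$, because $d\ge2$. Since $F\le\mu D$ always, it follows that $\mathrm{Var}\,F\le4\mu^2\tau^2$. Hence $0\le\sqrt{\mathbb EF^2}-\mathbb EF\le2\mu\tau$, which proves (2).

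For the last claim, resampling $x_i$ changes $\Delta$ by at most $2D/N\le1/2$ in norm. So $\mathbb P(\|\Delta\|>1\mid x_i)\le\mathbb P(\|\Delta\|>1/2)$. We also have $F^2\le N\sum_i\|Y_i\|_2^2$ and $\sum_i\mathbb E\|Y_i\|_2^2\le\mathbb EF^2$. Therefore
$$\mathbb E[F^2\mathbf 1\{\|\Delta\|>1\}]\le N\,\mathbb P(\|\Delta\|>1/2)\,\mathbb EF^2\le\tfrac12\mathbb EF^2 .\qquad∎$$

The next lemma shows that the two costs in (1) cannot both be small.

**Lemma A.4 (Uncertainty Principle).** Every decomposition with two components satisfies
$$\omega\,\pi_1\pi_2\le C\Big(\int p_1p_2+\frac{\omega^2R^2\eta}D\Big).$$

*Proof.* **Rounding to a set.** Define
$$S=\{p_1>1/2\},\qquad r_x=\Pi_1u_x-\mathbf 1_S(x)u_x,\qquad \zeta=\int\|r_x\|^2dx.$$
Then $\|r_x\|^2=|p_1(x)-\mathbf 1_S(x)|\le2p_1(x)(1-p_1(x))$. The identity $I-\Pi_1=\Pi_2-\Xi$ gives
$$1-p_1\le2p_2+2\|\Xi u_x\|^2,\qquad p_2\le2(1-p_1)+2\|\Xi u_x\|^2 .$$
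Since $\int\|\Xi u_x\|^2dx\le\eta/D$ and $\big|\pi_1-|S|\big|\le\zeta$, we obtain
$$\zeta\le4\int p_1p_2+\frac{4\eta}D,\qquad \pi_1\pi_2\le2|S||S^c|+2\zeta+\frac{2\eta}D. \tag{3}$$
We now bound the Fourier coefficients $\hat S(\xi)$ of $\mathbf 1_S$.

**Low frequencies.** We have $\Pi_1B=B_S+Y$, where
$$B_S=D\int_Su_xu_x^*\,dx,\qquad Y=D\int r_xu_x^*\,dx .$$
The entries of $B_S$ are $\sqrt{b_jb_l}\,\hat S(j-l)$. Also $Y\psi_l=\sqrt{Db_l}\int r_xe_l(x)\,dx$, so Parseval's identity gives $\|Y\|_2^2\le D\zeta$. With the weights $m_{jl}=\min\{1,\omega^2R^2(b_j-b_l)^2\}$, Lemma A.1(3) yields
$$\sum_{j,l}m_{jl}\,b_jb_l\,|\hat S(j-l)|^2\le2\omega^2R^2\|[B,\Pi_1]\|_2^2+2\|Y\|_2^2\le4\omega^2R^2\eta+2D\zeta .$$

Fix $0<|\xi|\le R$. At least $cR^d$ lattice points $l$ satisfy $2R\le|l|\le3R$ and $l\cdot\xi\ge|l||\xi|/2$. For these points, $|l+\xi|^2-|l|^2\ge2R|\xi|$. Now $b_j=\phi(\langle j\rangle^2/R^2)$ with $\phi(v)=(1+v^{\alpha/2})^{-1}$, and both $\phi$ and $|\phi'|$ are bounded below on $[4,17]$. Hence $b_lb_{l+\xi}\ge c$ and $|b_{l+\xi}-b_l|\ge c|\xi|/R$. Keeping only these terms gives
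$$\sum_{|\xi|\le R}\min\{1,\omega^2|\xi|^2\}\,|\hat S(\xi)|^2\le C\Big(\zeta+\frac{\omega^2R^2\eta}D\Big). \tag{4}$$

**High frequencies.** Let
$$\partial(z)=|S\,\triangle\,(S+z)|=\sum_\xi|\hat S(\xi)|^2\,|e_\xi(z)-1|^2 .$$
For $r\ge1$, splitting the sum at $|j|=rR$ gives
$$\|u_x-u_{x+z}\|^2=\frac1D\sum_jb_j|e_j(z)-1|^2\le Cr^{-2\nu}+(2\pi rR|z|)^2 .$$
So there is $c_1=c_1(d,\nu)>0$ such that $\|u_x-u_{x'}\|\le1/2$ whenever $|x-x'|_\infty\le c_1/R$. If such a pair has $x\in S$ and $x'\notin S$, then
$$\Pi_1(u_x-u_{x'})=u_x+r_x-r_{x'},$$
which forces $\|r_x\|^2+\|r_{x'}\|^2\ge1/8$. Thus $\partial(z)\le16\zeta$ on the cube $|z|_\infty\le c_1/R$. For $|\xi|>R$, the average of $|e_\xi(z)-1|^2$ over this cube is at least $c$. Therefore
$$\sum_{|\xi|>R}|\hat S(\xi)|^2\le C\zeta. \tag{5}$$

**Isoperimetry.** By (4) and (5), $\partial(z)\le C(\zeta+\omega^2R^2\eta/D)$ whenever $|z|_\infty\le\omega$. The function $\partial$ is subadditive, and every point of the torus is a sum of at most $2/\omega$ such steps. Since $\int\partial(z)\,dz=2|S||S^c|$, we conclude that
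$$\omega|S||S^c|\le C\Big(\zeta+\frac{\omega^2R^2\eta}D\Big).$$
Combining this with (3) and $\omega R\ge1$ proves the lemma. ∎

**Lemma A.5 (Flatness).** Let $L=L_N\to\infty$. There is a sequence $\theta_N\to0$ such that every component of every decomposition satisfies
$$\int(p_t-\pi_t)^2\le\theta_N\Big(\pi_t+\frac{2L^2R^2\eta}D\Big).$$

*Proof.* The Fourier coefficients of $p_t$ are
$$\hat p_t(\xi)=\frac1D\sum_l\sqrt{b_lb_{l+\xi}}\,(\Pi_t)_{l+\xi,l}.$$
Define
$$w_{l,\xi}=1+L^2R^2(b_{l+\xi}-b_l)^2,\qquad \theta_N=\sup_{\xi\ne0}\frac1D\sum_l\frac{b_l}{w_{l,\xi}} .$$
Cauchy–Schwarz gives
$$\sum_{\xi\ne0}|\hat p_t(\xi)|^2\le\frac{\theta_N}D\sum_{\xi,l}w_{l,\xi}\,b_{l+\xi}\,|(\Pi_t)_{l+\xi,l}|^2\le\frac{\theta_N}D\Big(\mathrm{tr}(B\Pi_t)+L^2R^2\|[B,\Pi_t]\|_2^2\Big).$$
By Lemma A.1, it remains to show that $\theta_N\to0$.

Fix $r>1$ and $\xi\neq0$. The points outside the annulus $R/r\le|l|\le rR$ contribute at most $C(r^{-d}+r^{-2\nu})$ to the normalized sum. The points with $|b_{l+\xi}-b_l|\ge L^{-1/2}/R$ contribute at most $1/L$.

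For the remaining points, $b_l$ lies in a compact subset of $(0,1)$ that does not depend on $N$. The function $\phi^{-1}$ is Lipschitz on a neighborhood of this set. Hence
$$\big|2l\cdot\xi+|\xi|^2\big|\le C_rRL^{-1/2}.$$
Choose a coordinate with $|\xi_i|\ge1$. Once the other coordinates of $l$ are fixed, at most $1+C_rRL^{-1/2}$ values of $l_i$ qualify. These points therefore contribute at most $C_r(R^{-1}+L^{-1/2})$, uniformly in $\xi$. Let $N\to\infty$ and then $r\to\infty$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.2.** Let $\mathcal W_t=\mathrm{span}\{P_tk_{x_i}\}_{i\le N}$ and $\mathcal W=\bigoplus_t\mathcal W_t$. The likelihood depends only on the finitely many standard Gaussian coordinates of the prior in $\mathcal W$. Under the posterior, the other coordinates are independent of these and keep their prior law, which is a product over $t$. By data processing, it is optimal to keep this law and optimize only on $\mathcal W$. Both $A$ and $\mathcal E(A)$ are the identity on $\mathcal W^\perp$.

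On $\mathcal W$ the posterior is $\mathcal N(\mu,A^{-1})$ for some $\mu$. Let $A_{tt}$ be the diagonal blocks of $A$. A product distribution with finite divergence has finite second moments. If its mean is $m=(m_t)$, expanding the Gaussian log density shows that its divergence equals
$$\tfrac12(m-\mu)^*A(m-\mu)+\sum_t\mathrm{KL}\big(q_t\,\|\,\mathcal N(m_t,A_{tt}^{-1})\big)+\tfrac12\Big(\sum_t\log\det A_{tt}-\log\det A\Big).$$
The first two terms are nonnegative, and vanish at $q_t=\mathcal N(\mu_t,A_{tt}^{-1})$. The coordinates in $\mathcal W_t$ are linear combinations of $f_t(x_1),\dots,f_t(x_N)$, which proves the attainment claim. ∎

We record two consequences. Merging components enlarges the variational family, so it cannot increase the gap. Also,
$$0\le2\mathcal G\le\mathrm{tr}(A-I)=Nk(0,0)/\sigma^2, \tag{6}$$
so the event on which (2) fails contributes $o(N^{-r})$ to $\mathbb E\,\mathcal G$, for every fixed $r$.

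**Proof of Theorem 3.4.** We first merge the components into two groups.

* If $\pi_{\max}\ge1/3$, separate the largest component from the rest. By subadditivity, the rest has share at least $1-\pi_{\max}$.
* Otherwise, merge components one at a time until their share first reaches $1/3$. It is then at most $2/3$, so the rest has share at least $1/3$.

In both cases, the product of the two shares is at least $(1-\pi_{\max})/9$. Apply Lemma A.4 and (1) to the merged decomposition. Since $\omega^2R^2/D\le1/h$, we obtain
$$\mathbb EF^2\ge c\,(1-\pi_{\max})\,\omega h .$$
Lemmas A.2 and A.3 give $\mathbb E\,\mathcal G\ge\mathbb EF^2/64$, which is the first claim.

If $\pi_{\max}\le1-\beta$, the error in (2) is at most $6\sqrt{\omega h/R}\le\frac12\sqrt{\mathbb EF^2}$ for large $N$. On that event, $\mathcal G\ge F^2/32\ge\mathbb EF^2/128$. ∎

**Proof of Corollary 3.5.** The groups span mutually orthogonal subspaces of $\mathcal H$, each of dimension at most $m$. On their orthogonal complement, the variational distribution is the prior. A subspace with projection $P$ has share at most $\mathrm{tr}(P(\bar A-I))/D$, and $\bar A-I$ is trace class. We can therefore split the complement into finitely many lines and a remainder of share at most $1/2$. The variational distribution is a product over the resulting decomposition.

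For a component of dimension at most $m$, Lemma A.1(4) shows that $(1-\pi_t)D$ is at least the sum of all but the $m$ largest $b_j$. Take $r=C\max\{R,m^{1/d}\}$ with $C$ large. The ball $|j|\le r$ contains at least $m+cr^d$ lattice points, each with $b_j\ge c(R/r)^\alpha$. Hence
$$1-\pi_{\max}\ge c(R/r)^{2\nu}\ge c\min\{1,(D/m)^{2\nu/d}\},$$
and Theorem 3.4 applies. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/4$ and $T_0=\lceil2/\varepsilon'\rceil+1$. We first consider decompositions with at most $T_0$ components, and work on the event (2).

*Case 1: $\eta\ge64T_0h$.* By (1) and (2), $F^2\ge\eta/4$ for large $N$. Lemma A.2 gives $\mathcal G\ge h$.

*Case 2: $\eta<64T_0h$.* Now $\mathbb EF^2/h$ is bounded, so (1) and (2) give
$$F^2-\eta=h\sum_{s\ne t}\int p_sp_t+o(h). \tag{7}$$
The operator $\Gamma$ need not be small in norm, so we use duality in place of a Taylor expansion. For self-adjoint trace class $W$ with $\|W\|<1$,
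$$\mathrm{tr}\,g(\Gamma)\ge\mathrm{tr}(\Gamma W)-\mathrm{tr}\,g(-W).$$
Indeed, the difference of the two sides is $\mathrm{tr}(X-I)-\log\det X\ge0$, where $X=(I-W)^{1/2}(I+\Gamma)(I-W)^{1/2}$.

Take $W=Q^{1/2}O_1Q^{1/2}$ with $O_1=\mathrm{off}(V^*\Delta V)$. Then $\|O_1\|\le2T_0\|\Delta\|=o(1)$ and $\|Q-I\|=o(1)$, so
$$\mathrm{tr}\,g(-W)\le(\tfrac12+o(1))\|O_1\|_2^2.$$
Moreover, $O-O_1=V^*V-I$ has squared Hilbert–Schmidt norm $\eta$, so $\|O_1\|_2^2/h$ is bounded. Therefore
$$2\mathcal G\ge\mathrm{tr}(OO_1)-\tfrac12\|O_1\|_2^2-o(h)=\tfrac12(F^2-\eta)-o(h). \tag{8}$$

Apply Lemma A.5 with $L=\sqrt{N/D}/R$, which tends to infinity because $\nu>1$. Since $L^2R^2\eta/D=\eta/h$ is bounded, $\int(p_t-\pi_t)^2=o(1)$ for each $t$. Together with Lemma A.1(4), (7) and (8), this yields
$$\sum_t\pi_t=1+o(1),\qquad \mathcal G\ge\frac h4\Big(1-\sum_t\pi_t^2-o(1)\Big). \tag{9}$$

*Any number of components.* Call a component heavy if its share exceeds $\varepsilon'$, and make each heavy component its own group. Merge the others one at a time, closing a group as soon as its share exceeds $\varepsilon'$. These merged groups have shares at most $2\varepsilon'$. At most one group has share at most $\varepsilon'$.

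Suppose that there are more than $T_0$ groups. Keep $T_0-1$ groups of share above $\varepsilon'$ and merge all the rest. The shares now sum to at least $2$, so $\eta\ge D$ by Lemma A.1(4). Since $D/h\to\infty$, Case 1 applies and gives $\mathcal G\ge h$.

Otherwise, the grouped decomposition satisfies either $\mathcal G\ge h$ or (9). In the latter case its shares sum to $1+o(1)$, so the sum of their squares is at most
$$\sum_{t\text{ heavy}}\pi_t^2+2\varepsilon'+o(1)\le\min\Big\{\pi_{\max},\sum_t\pi_t^2\Big\}+2\varepsilon'+o(1),$$
where $\pi_t$ denotes the original shares. Merging cannot increase the gap, so the theorem follows. ∎

**Proof of Proposition 4.2.** A transformation $G$ of finite order that preserves $k$ induces the unitary map $k_x\mapsto k_{G(x)}$. If $G$ also preserves the uniform measure, this map commutes with $\bar A$. The projections of an HKD are polynomials in such maps, so it is spectral.

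For a spectral decomposition, $V=I$, $\Pi_t=P_t$ and $\eta=0$. Hence $\sum_tp_t=1$ and $\sum_t\pi_t=1$. Lemma A.5 with $L=R$ gives $\sum_t\int(p_t-\pi_t)^2\le\theta_N$. Then (1) becomes
$$\mathbb EF^2=h\Big(1-\sum_t\pi_t^2+o(1)\Big).$$
On the event (2), we have $F^2=\mathbb EF^2+o(h)$ and $\|O\|\le2\|\Delta\|=o(1)$. Expanding $g$ at zero gives $\mathcal G=(\frac14+o(1))F^2$. The statement in expectation follows from (6). ∎

**Proof of Theorem 4.4.** Let $\varsigma(z)=\mathrm{sign}(\sin2\pi z)$, and write $x^{(1)}$ for the first coordinate of $x$. Define
$$K=\bar A^{-1/2}J\bar A^{1/2},\qquad \Lambda=\|K-K^*\|_2^2,\qquad Z=\int\|Ku_x-\varsigma(x^{(1)})u_x\|^2dx .$$
We show that $\Lambda\le C\omega h$ and $Z\le C\omega$, and then deduce both claims.

**Bounding $\Lambda$.** In coordinates,
$$\Lambda=\sum_{j,l}|J_{jl}|^2\,\frac{(a_j-a_l)^2}{a_ja_l}.$$
The entry $J_{jl}$ vanishes unless $j'=l'$. In that case, with $n=n(j')$, it equals
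$$\widehat{\sin\gamma_n}(j_1-l_1)+\widehat{\cos\gamma_n}(j_1+l_1).$$
Put $\mu_n(\xi)=|\widehat{\sin\gamma_n}(\xi)|^2+|\widehat{\cos\gamma_n}(\xi)|^2$, which is even in $\xi\in\mathbb Z$. The slice $j'=0$ contributes nothing, because $J$ is the reflection there. Since $a_l$ is even in $l_1$,
$$\Lambda\le4\sum_{j'=l'\ne0,\ \langle j\rangle\le\langle l\rangle}\mu_{n(j')}(j_1-l_1)\,\frac{(a_j-a_l)^2}{a_ja_l}.$$
For these pairs, with $\xi=j_1-l_1$, we have
$$0\le a_j-a_l\le\frac{\alpha\,a_jb_j|\xi|}{\langle j\rangle},\qquad \frac{a_j}{a_l}\le\Big(1+\frac{|\xi|}{|j'|}\Big)^\alpha .$$

For $r\ge1$, the $r$-th derivatives of $\sin\gamma_n$ and $\cos\gamma_n$ are bounded by $C_r(n+n^r)$. They are supported on a set of measure at most $C/(1+n)$. Parseval's identity gives
$$\sum_\xi\xi^{2r}\mu_n(\xi)\le C_r\,n(1+n)^{2r-2}.$$
Since $1+n(j')\le2|j'|$, it follows that
$$\sum_\xi\xi^2(1+|\xi|/|j'|)^\alpha\mu_{n(j')}(\xi)\le Cn(j').$$
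Therefore
$$\Lambda\le C\sum_{j:\,j'\ne0}\frac{b_j\,n(j')}{|j|^2}\le\frac C{\omega\sqrt R}\sum_{j\ne0}\frac{b_j}{|j|^{3/2}}\le\frac{CR^{d-2}}\omega\le C\omega h .$$
The last step uses $\omega^2R^2=N/D$, which holds because $\omega<1$.

**Bounding $Z$.** For $v>0$ we have $|v-1|\le|v-1/v|$. Comparing entries gives $\|K-J\|_2^2\le\Lambda$, so
$$\int\|(K-J)u_x\|^2dx\le\Lambda/D\le C\omega .$$
It therefore suffices to bound $Z$ with $J$ in place of $K$.

Up to a factor of modulus one, slice $j'$ of $u_x$ is the function $w_{j'}(z-x^{(1)})$, where
$$w_{j'}(v)=D^{-1/2}\sum_{j_1}\sqrt{b_j}\,e^{2\pi ij_1v},\qquad \sum_{j'}\|w_{j'}\|^2=1.$$
Outside a set of measure $C/(1+n)$, we have $\sin\gamma_n=\varsigma$ and $\cos\gamma_n=0$. Also $\int|\varsigma(z)-\varsigma(z-v)|^2dz\le8|v|$ for $|v|\le1/2$. Integrating over $x$ and $z$ gives
$$\int\|Ju_x-\varsigma(x^{(1)})u_x\|^2dx\le\frac CD\sum_j\frac{b_j}{1+n(j')}+C\sum_{j'}\int_{-1/2}^{1/2}|v|\,|w_{j'}(v)|^2dv. \tag{10}$$

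For the first term, we use $\sum_{j_1}b_j\le CR$ and
$$\frac1{1+n(j')}\le\frac1{1+|j'|}+\omega\Big(\frac R{|j'|}\Big)^{1/2},$$
omitting the last summand when $j'=0$. Since $d\ge2$, the slices with $|j'|\le R$ contribute at most $C(R^{-1}\log R+\omega)$. The other slices contribute at most $C(R^{-1}+\omega)$.

For the second term, we use Cauchy–Schwarz, the bound $|v|\le|e^{2\pi iv}-1|$ on $[-1/2,1/2]$, and Parseval's identity. They bound the term by
$$C\Big(\frac1D\sum_j\big(\sqrt{b_{(j_1+1,j')}}-\sqrt{b_j}\big)^2\Big)^{1/2}\le\frac CR,$$
because $\log b_j$ is $(\alpha/R)$-Lipschitz in $j$. As $\omega R$ grows as a power of $N$, the right side of (10) is at most $C\omega$. Thus $Z\le C\omega$.

**The gap.** Here $\mathcal E(A)=(A+JAJ)/2$. Proposition 3.2 and $\log x\le x-1$ give
$$2\mathcal G\le\tfrac12\mathrm{tr}(A^{-1}JAJ-I)=\tfrac14\big\|A^{-1/2}[J,A]A^{-1/2}\big\|_2^2 .$$
If $\|\Delta\|\le1/2$, then $A\succeq\bar A/2$, and so
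$$\mathcal G\le\tfrac12\big\|\bar A^{-1/2}[J,A]\bar A^{-1/2}\big\|_2^2=\tfrac12\big\|K(I+\Delta)-(I+\Delta)K^*\big\|_2^2 .$$
The last operator has mean $K-K^*$. Its fluctuation is a sum of $N$ independent centered copies of
$$\frac DN\big(Ku_xu_x^*-u_xu_x^*K^*\big)=\frac DN\big(v_xu_x^*-u_xv_x^*\big),\qquad v_x=Ku_x-\varsigma(x^{(1)})u_x .$$
Its expected squared Hilbert–Schmidt norm is therefore at most $\Lambda+4hZ\le C\omega h$. By (6) and Lemma A.3, the event $\|\Delta\|>1/2$ contributes $o(\omega h)$. Hence $\mathbb E\,\mathcal G\le C\omega h$.

**The shares.** The operator $K^*$ acts as $\pm I$ on $\bar A^{1/2}\mathcal H_\pm$, so $\Pi_\pm K=\pm\Pi_\pm$. On the half of the torus where $\varsigma(x^{(1)})=\mp1$, we get $\Pi_\pm v_x=\pm2\Pi_\pm u_x$, and hence $p_\pm(x)\le\|v_x\|^2/4$. On the other half, $p_\pm\le1$. Thus
$$\pi_\pm\le\tfrac12+Z/4\le\tfrac12+C\omega.\qquad∎$$

**Proof of Corollary 4.5.** Theorem 3.4 gives the lower bound $c\omega h$. For $\nu\ge1$, $\omega$ is bounded away from zero, and Proposition 4.2 gives a matching upper bound for translation by $1/2$ in one coordinate. For $\nu<1$, we have $\omega\to0$, so Theorem 4.4 gives a balanced decomposition with a matching upper bound. Finally, up to constants depending on the hyperparameters, $h\asymp R^{d-2\nu}$, $\omega\asymp\min\{1,R^{\nu-1}\}$ and $R\asymp N^{1/(d+2\nu)}$. ∎
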